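# A Short Covering Proof of the Error Bound for Submodular α-Dominance

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit the error bound of SDD, the algorithm of Chen et al. for constrained path search with submodular function maximization (CPS-SM). For nonnegative monotone submodular scores, their main theorem gives the ratio $(1/\alpha)^c$, where $c$ is the largest number of interior nodes on a feasible path. We prove it by a short covering argument. The labels that survive along an optimal path together contain that path, and each one added to their union multiplies the score by at most $\alpha$. The proof needs no auxiliary lemma. For $c\ge1$ it yields the better ratio $(1/\alpha)^{c-1}$, which we show is tight. The same argument handles the optimized algorithm OSDD and bi-directional search with a positive forward budget. If a search is run so that it stops at the target, the bounds compare it with paths that also stop there.**

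## I. Introduction

Route planners are often asked for a path that is both short and rewarding, such as a walk of limited length that passes many kinds of attractions. A second museum adds less than the first, so the reward is naturally a monotone submodular function of the visited nodes. The CPS-SM query asks for the best path between two given nodes under a budget limit.

Chen et al. [1] answer this query with SDD, a Dijkstra-style search that drops a partial path when another one "submodular α-dominates" it. Their main result [1, Theorem 2] is that SDD attains at least $(1/\alpha)^c$ times the optimal score. Their proof is an exchange argument in two stages. A lemma first compares two partial paths under every common continuation, through a chain of inequalities between quotients. Surviving partial paths are then spliced onto suffixes of the optimal path, and the lemma is applied to consecutive spliced paths.

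We show that continuations need not be compared. We start from a path found by the search and add to its node set the earlier survivors, one for each node of the optimal path. The dominance test directly bounds the gain of each addition, and the final set contains the optimal path.

**Example 1.** *Take unit-cost edges from $v_s$ to each of $v_1,v_2,v_3$, together with $v_1\to v_2\to v_3\to v_t$, and the budget limit 4. Node $v_1$ has four keywords, $v_2$ has two of these, and $v_3$ has one of those two. The score counts distinct keywords. With $\alpha=2.1$, SDD keeps only $\langle v_s,v_i\rangle$ at $v_i$ and returns $\langle v_s,v_3,v_t\rangle$, of score 1. Adding the survivor at $v_2$ raises the score to 2. Adding the survivor at $v_1$ raises it to 4, and the set now contains the optimal path.*

**Contributions.** For nonnegative monotone submodular scores, and with the treatment of the target node stated in Section IV, we obtain the following: i) we prove the main theorem of [1] with one chain of linear inequalities, which also lowers the exponent from $c$ to $c-1$ when $c\ge 1$; ii) we get the same bound for OSDD without the two-case lemma of [1, Theorem 3]; iii) we lower the exponent for bi-directional search with a positive forward budget from $c+1$ [1, Theorem 4] to $c-1$; iv) we show that these ratios are tight.

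## II. Related Work

The closest work is [1], which introduced the dominance rules and all the algorithms analyzed here. Its proof is the only earlier proof of the SDD bound that we know. We retain two of its ingredients: following the optimal path node by node, and applying diminishing returns to the nodes that two labels share. The loss of one factor per step is familiar from trimmed dynamic programs [2], [3] and approximate multiobjective path search [4].

Bounding the score of everything an algorithm has held by the score of what it finally holds is a known device in streaming submodular maximization [5], [6]. We borrow this idea and apply it to the survivors along one path.

CPS-SM is also called submodular orienteering. Chekuri and Pál [7] gave a logarithmic approximation in quasi-polynomial time. For graphs with $n$ nodes, recent preprints give polynomial-time ratios of $O(n^{\delta})$ for every fixed $\delta>0$ [8], $2^{O(\sqrt{\log n\log\log n})}$ [9], and $O(\log n)$ [10]. These results concern other algorithms and do not bound the output of SDD. Our proofs invoke no cited result.

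## III. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph whose edges have budget values of at least $b_{min}>0$. Paths may repeat nodes. The budget score $BS(P)$ is the sum of the budget values along $P$, and $P\to v$ denotes $P$ extended by an edge to $v$. In set operations and scores, a path stands for its node set.

**Definition 1. Objective Score.** *The score is a function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ such that $f(Y\cup\{v\})-f(Y)\le f(X\cup\{v\})-f(X)$ whenever $X\subseteq Y$ and $v\notin X$.*

This is the submodularity condition of [1]. It includes monotonicity (take $Y=X\cup\{v\}$), which the proofs in [1] also use. Adding the nodes of any set $Z$ one at a time gives

$$f(Y\cup Z)-f(Y)\le f(X\cup Z)-f(X)\qquad\text{for } X\subseteq Y. \tag{1}$$

**Definition 2. CPS-SM.** *Given a query $\langle v_s,v_t,\Delta\rangle$, a path from $v_s$ to $v_t$ is feasible if its budget score is at most $\Delta$. The task is to find a feasible path $P^{opt}$ maximizing $f$.*

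We assume that some feasible path has at least one edge. By monotonicity, $P^{opt}$ can then be chosen to have one too. Let $c$ be the largest number of interior nodes on a feasible path, counted with repetition. Such a path has $c+1$ edges, so $c\le\lfloor\Delta/b_{min}\rfloor-1$.

## IV. Error Bound of Algorithm SDD

We first recall the algorithm. A *label* at $v$ is a path from $v_s$ to $v$. Fix $\alpha>1$ and $\varepsilon>0$.

**Definition 3. Submodular α-Dominance [1].** *A label $A$ dominates a label $B$ at the same node if $BS(A)\le BS(B)$ and*

$$\frac{f(A)}{f(B)-f(A\cap B)+\varepsilon}\ge\frac1{\alpha-1}.$$

SDD generates $\langle v_s\rangle$ and then processes the generated labels in ascending order of budget score. It handles a label $B$ at $v$ as follows.

1. If $v=v_t$, it *records* $B$.
2. If a label already kept at $v$ dominates $B$, it discards $B$.
3. Otherwise, it *keeps* $B$ and generates every $B\to w$ of budget score at most $\Delta$.

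Only finitely many paths fit the budget, so the search ends. It returns a recorded path $R$ of largest score.

The *representative* of a generated label $B$ is $B$ itself if it is kept, and otherwise the kept label that caused it to be discarded. In both cases the representative $A$ satisfies

$$BS(A)\le BS(B),\qquad f(B)-f(A\cap B)\le(\alpha-1)f(A). \tag{2}$$

**Theorem 1.** *SDD returns an optimal path if $c=0$, and a path with $f(R)\ge(1/\alpha)^{c-1}f(P^{opt})$ if $c\ge1$. In particular, it always achieves the ratio $(1/\alpha)^c$ of [1, Theorem 2].*

**Proof.** Write $P^{opt}=\langle v_s,v_1,\dots,v_m,v_t\rangle$, where $m\le c$. If $m=0$, this path is generated and recorded, so let $m\ge1$.

Put $A_0=\langle v_s\rangle$. For $i=1,\dots,m$, let $A_i$ be the representative of $B_i=A_{i-1}\to v_i$. By (2) and induction, $B_i$ and $A_i$ cost no more than $\langle v_s,v_1,\dots,v_i\rangle$. Hence each $B_i$ is indeed generated, and $A_m\to v_t$ is recorded.

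Let $U_i=A_i\cup\dots\cup A_m\cup\{v_t\}$. Then $f(U_m)\le f(R)$, and $U_1\supseteq P^{opt}$ because $A_i$ contains $v_s$ and $v_i$. For $2\le i\le m$ we have $U_{i-1}=U_i\cup B_i$ and $A_i\cap B_i\subseteq A_i\subseteq U_i$. So (1), (2) and monotonicity give, in turn,

$$f(U_{i-1})-f(U_i)\;\le\; f(B_i)-f(A_i\cap B_i)\;\le\;(\alpha-1)f(A_i)\;\le\;(\alpha-1)f(U_i).$$

Therefore $f(P^{opt})\le f(U_1)\le\alpha^{m-1}f(U_m)\le\alpha^{c-1}f(R)$. ■

**Labels at the Target.** Steps 1–3 extend every label that is allowed to dominate others, as the analysis in [1] presumes. The printed pseudocode differs at $v_t$. Algorithm 1 of [1] stores a label there before testing it, so on a literal reading the label can dominate itself. Algorithm 3 of [1] stops at $v_t$ explicitly.

A search that stops at $v_t$ has no guarantee against paths that continue beyond it. For example, take the edges $v_s\to v_t$, $v_t\to u$ and $u\to v_t$, and put almost all the score on $u$. For such a search, $P^{opt}$ must mean the best feasible path on which $v_t$ occurs only as the last node. All our proofs then apply unchanged, because they extend forward labels only at non-final nodes of $P^{opt}$.

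## V. Error Bound of Algorithm OSDD

OSDD [1] works in two phases. The first runs as SDD does, except that an undominated label may be postponed after a heuristic comparison with the labels already kept at its node. The second processes the postponed labels and their descendants, with the numerator $f(A)$ in Definition 3 replaced by a stored value $OS_{fea}(A)$. This value is either $f(A)$ or the score of a recorded feasible path. A label with no such value dominates nothing in this phase.

Every generated label is eventually kept and extended, or discarded in favor of a kept label of no larger budget score. So representatives and the labels $A_i$ are defined as before, and in particular some path $R$ is returned.

Put $g(X)=\max\{f(X),f(R)\}$. Both tests use a numerator of at most $g(A)$, so (2) holds with $g(A)$ in place of $f(A)$ on the right. If $A$ represents $B$ and $A\subseteq U$, then (1) gives

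$$f(U\cup B)\le f(U)+f(B)-f(A\cap B)\le f(U)+(\alpha-1)g(A)\le\alpha\,g(U).$$

Since also $f(R)\le g(U)$, we obtain

$$g(U\cup B)\le\alpha\,g(U)\quad\text{whenever $U$ contains the representative of $B$.} \tag{3}$$

**Theorem 2.** *The bounds of Theorem 1 hold for OSDD.*

**Proof.** The case $m=0$ is unchanged. Otherwise, define $U_i$ as in Theorem 1. Then $g(U_m)=f(R)$, and (3) gives $g(U_{i-1})\le\alpha g(U_i)$. Hence $f(P^{opt})\le g(U_1)\le\alpha^{m-1}f(R)$. ■

## VI. Error Bound of the Bidirectional Search Method

The bi-directional method of [1] splits the limit into $\Delta_t=\gamma\Delta$ and $\Delta_s=\Delta-\Delta_t$. We assume $0\le\gamma<1$, so that $\Delta_s>0$.

A backward search runs first, from $v_t$ along reversed edges, with limit $\Delta_t$. Its labels are paths ending at $v_t$. A forward search then runs with limit $\Delta$, but extends a kept label $A$ only if $BS(A)<\Delta_s$. Otherwise, $A$ is joined with the kept backward labels $C$ at its node that satisfy $BS(A)+BS(C)\le\Delta$, and the best join is recorded if it improves the current answer.

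A join is skipped only when $f(A)+f(C)$ is at most the score of a path already found. By (1) and nonnegativity, $f(A\cup C)\le f(A)+f(C)$. Thus every such pair, skipped or not, satisfies

$$f(A\cup C)\le f(R). \tag{4}$$

Bi-SDD prunes as SDD does. Bi-OSDD is only outlined in [1], and we take it to be the scheme above with the pruning of Section V in either or both directions. For both algorithms, (3) holds for forward and backward labels.

**Theorem 3.** *For $0\le\gamma<1$, the bounds of Theorem 1 hold for Bi-SDD and Bi-OSDD as described above.*

**Proof.** Construct $A_1,A_2,\dots$ as in Theorem 1, stopping at the first $j\le m$ with $BS(A_j)\ge\Delta_s$. If there is no such $j$, all these labels are extended and the proof of Theorem 2 applies.

Otherwise, the prefix of $P^{opt}$ up to $v_j$ costs at least $\Delta_s$, so the rest costs at most $\Delta_t$. Put $C_{m+1}=\langle v_t\rangle$. For $i=m,\dots,j$, let $C_i$ be the representative of the backward label $v_i\to C_{i+1}$. By induction, these labels cost no more than the corresponding suffixes of $P^{opt}$. Hence they are all generated, and $BS(A_j)+BS(C_j)\le\Delta$.

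By (4), the set $U=A_j\cup C_j$ has $g(U)=f(R)$. Add to it $A_{j-1},\dots,A_1$, and then $C_{j+1},\dots,C_m$. Adding $A_{i-1}$ is the same as adding $A_{i-1}\to v_i$, whose representative $A_i$ is already present, and likewise on the backward side. By (3), each of these $m-1$ additions multiplies $g$ by at most $\alpha$. The final set contains $P^{opt}$, so $f(P^{opt})\le\alpha^{m-1}f(R)$. ■

## VII. Tightness of the Error Bound

Example 1 extends to a family that matches all three theorems.

**Theorem 4.** *Fix $c\ge1$, $\varepsilon>0$, $0\le\gamma<1$ and $1<\rho<\alpha$. There is an instance with parameter $c$ on which all four algorithms return a path of score exactly $(1/\rho)^{c-1}f(P^{opt})$.*

**Proof.** Use unit-cost edges $v_s\to v_i$ for $1\le i\le c$, together with $v_1\to\dots\to v_c\to v_t$. Choose $\Delta$ so that $(1-\gamma)\Delta>c+1$. Then every path from $v_s$ to $v_t$ is feasible, the longest has $c$ interior nodes, and no forward label reaches the joining threshold.

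Set $w(v_s)=w(v_t)=0$ and $w(v_i)=\rho^{c-i}\varepsilon/(\alpha-\rho)$. Let $f(X)$ be the largest weight in $X$, with $f(\emptyset)=0$. The gain from adding $v$ to $X$ is $\max\{0,w(v)-f(X)\}$, so Definition 1 holds.

The label $A=\langle v_s,v_i\rangle$ is the first one processed at $v_i$, so it is kept. For $i\ge2$ it dominates $B=\langle v_s,v_{i-1},v_i\rangle$ in the sense of Definition 3, because

$$f(B)-f(A\cap B)+\varepsilon=(\rho-1)w(v_i)+\varepsilon\le(\alpha-1)w(v_i)=(\alpha-1)f(A).$$

Hence nothing is postponed in the forward search, and the only recorded path is $\langle v_s,v_c,v_t\rangle$, of score $w(v_c)$. The path through $v_1,\dots,v_c$ is optimal and has score $\rho^{c-1}w(v_c)$. ■

Since $\rho$ can be arbitrarily close to $\alpha$, no ratio larger than $(1/\alpha)^{c-1}$ holds for all instances with parameter $c$.

## VIII. Conclusion

We proved the error bound of SDD by taking the union of the labels that survive along an optimal path, which removes the need to compare partial paths under their continuations. The same argument applies to the optimized and bi-directional algorithms. In the setting stated above, all four have worst-case ratio exactly $(1/\alpha)^{c-1}$ for $c\ge1$, so neither speed-up weakens the guarantee.
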